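\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inn}{\mathsf{in}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\bi}{{\bar\imath}}

\title{A small-gain theorem for 2-contraction of nonlinear networks with delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a small-gain condition for $2$-contraction of finite networks of nonlinear systems with bounded Jacobians, coupled through constant and possibly different delays. The infinite-dimensional second compound equation is split into finite-dimensional subsystems, and each delay enters through the gains of single modules over a window of the same length. For two systems without delay, the condition contains the small-gain theorem of Angeli, Martini, Innocenti and Tesi. For general networks it is sufficient. For cycles of tridiagonal single-input single-output systems, joined by any number of parallel delayed links, it is also necessary if $2$-contraction is required of every cycle obeying given slope and delay bounds. The examples include the exact $2$-contraction region of a bistable system under delayed feedback.
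\end{abstract}

\section{Introduction}

Contraction theory infers the global behavior of a nonlinear system from its linearisation along solutions~\cite{LS}. Multistable systems cannot contract all lengths, but they may still contract all areas. Smith~\cite{Smith} and Muldowney~\cite{Mul} showed that this excludes oscillations, and Muldowney expressed the property through the second additive compound of the Jacobian. It is now called $2$-contraction~\cite{WKM}.

Compound matrices are large and hide the block structure of a network, which has motivated a search for modular tests. Cascades are treated in~\cite{series} and Lurie systems in~\cite{lurie}. For two systems in feedback, Angeli, Martini, Innocenti and Tesi~\cite{AMIT} split the compound equation into three subsystems and obtained the sufficient condition
\begin{equation}\label{old}
\gamma_1^2\eta_1^2+\gamma_2^2\eta_2^2<1
\end{equation}
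on their $\mathcal L_2$ gains. This approach was extended to large networks in~\cite{large}. Ofir, Bullo and Margaliot~\cite{OBM} gave a different test, based on matrix measures. All of these results assume that signals travel instantaneously. Even then, the gains used in~\cite{AMIT} lose a sizeable part of the admissible parameter range in each example of that paper.

With delays the compound equation becomes infinite-dimensional. Mallet-Paret and Nussbaum~\cite{MPN} developed such equations and proved their positivity for scalar systems with one delay and signed feedback. Anikushin and Romanov~\cite{Ani,AR1,AR2} derived frequency inequalities for compounds of delay systems in Lurie form. These involve an infinite-dimensional transfer operator of the whole system and are checked numerically.

We give a modular test for networks with constant delays and bounded Jacobians. There are three results.
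\begin{itemize}
\item Theorem~\ref{main} is a sufficient small-gain condition for any finite network with any delays. Besides gains of the kind used in~\cite{AMIT}, it needs only gains of single modules over windows of finite length.
\item Theorem~\ref{two} turns this into one explicit inequality for two modules with equal link delays. At zero delay the inequality is~\eqref{old}.
\item Theorem~\ref{exact} concerns cycles of tridiagonal single-input single-output modules with prescribed bounds on slopes and delays. The test certifies all cycles within the bounds if and only if all of them are $2$-contracting. A module may be unstable, slopes may change sign, and consecutive modules may be joined by any number of links with different delays.
\end{itemize}
The three examples of~\cite{AMIT} belong to the last class. For them we obtain the optimal thresholds under the slope bounds used there, for every value of the delays.

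Several ingredients are borrowed. The splitting of a skew-symmetric matrix equation is that of~\cite{AMIT}, wedge products at two different times appear in~\cite{MPN,Ani}, and the summation of storage functions goes back to Willems~\cite{Wil}. The proof of Theorem~\ref{exact} uses the ordering that underlies monotone cyclic feedback systems~\cite{MPS}. It also adapts the classical construction of diagonal Lyapunov functions from positive left and right eigenvectors, see~\cite{Ran}.

Section~\ref{sec:prelim} describes the networks and decomposes their compound equation. Section~\ref{sec:sg} defines the gains and states the small-gain theorems, and Section~\ref{sec:exact} deals with necessity. Examples and conclusions are in Sections~\ref{sec:ex} and~\ref{sec:concl}. The theorems are proved in the Appendix.

\section{Problem formulation and preliminary results}\label{sec:prelim}

Consider $N\ge1$ modules with states $x_i\in\R^{n_i}$, where $n=\sum_i n_i$, and a finite set of directed links. Parallel links and self-loops are allowed. The letters $i,j$ denote modules and $e,g$ denote links. We write $j\to e$ if $e$ leaves module $j$, and $e\to i$ if it enters module $i$. A link $e$ leaving $j$ carries the signal $y_e=C_ex_j\in\R^{m_e}$ with a constant delay $\tau_e\ge0$. The network is
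\begin{equation}\label{net}
\dot x_i(t)=f_i\big(x_i(t),\,(y_e(t-\tau_e))_{e\to i}\big),\qquad i=1,\dots,N,
\end{equation}
with $f_i$ of class $\mathcal C^1$. Put $\tau=\max_e\tau_e$.

Fix a set $\mathcal X\subseteq\R^n$, and call a solution \emph{admissible} if it is defined on $[-\tau,\infty)$ with values in $\mathcal X$. Along such a solution let $A_i(t)=\partial f_i/\partial x_i$, and let $B_e(t)=\partial f_i/\partial y_e$ for $e\to i$. We assume throughout that these blocks are bounded, uniformly over admissible solutions. A \emph{variation} is a continuous function $\xi:[-\tau,\infty)\to\R^n$ such that
\begin{equation}\label{var}
\dot\xi_i(t)=A_i(t)\xi_i(t)+\sum_{e\to i}B_e(t)\,\xi_e(t-\tau_e),\qquad t\ge0,
\end{equation}
where $\xi_e=C_e\xi_j$ for $j\to e$. We write $\|\xi\|_0=\max_{[-\tau,0]}|\xi|$, and $|\cdot|$ is the Euclidean or Frobenius norm. The area spanned by two variations $\xi,\zeta$ is described by
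\[
X(t,s)=\xi(t)\zeta(s)^T-\zeta(t)\xi(s)^T .
\]

\begin{defn}\label{def:2c}
Network~\eqref{net} is \emph{$2$-contracting} on $\mathcal X$ if there are $M,\alpha>0$ such that any two variations along any admissible solution satisfy
\[
|X(t,s)|\le Me^{-\alpha t}\|\xi\|_0\|\zeta\|_0,\qquad t\ge0,\quad t-\tau\le s\le t .
\]
\end{defn}

For $\tau=0$ this is uniform exponential stability of the second additive compound equation.

\begin{rem}\label{rem:bendixson}
Suppose that $\mathcal X$ is convex and that every initial history with values in $\mathcal X$ gives an admissible solution. Then $2$-contraction excludes nonconstant periodic solutions in $\mathcal X$, by the Bendixson argument of~\cite{Smith,LM}. Indeed, let $x$ have period $P$. Let $z(t;a,b)$ be the solution with initial history $(1-a)x(\cdot)+ax(b+\cdot)$, and put $\xi=\partial_az$, $\zeta=\partial_bz$. Stokes' formula for the form $\dot z^Tdz$ gives, for every $t>0$,
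\[
\int_0^P|\dot x(b)|^2db=\int_0^P\!\!\int_0^1\big(\dot\xi^T\zeta-\dot\zeta^T\xi\big)(t)\,da\,db .
\]
By~\eqref{var}, the integrand is a bounded linear function of $X(t,t)$ and the matrices $X(t,t-\tau_e)$. It tends to zero uniformly, so $x$ is constant. Further consequences of area contraction in infinite dimensions are studied in~\cite{AniB}.
\end{rem}

For any two modules or links $a,b$, put $X_{ab}(t,s)=\xi_a(t)\zeta_b(s)^T-\zeta_a(t)\xi_b(s)^T$. Then
\begin{equation}\label{skew}
X_{ab}(t,s)=-X_{ba}(s,t)^T .
\end{equation}

\begin{prop}\label{prop:split}
Let $D_{ij}(t)=X_{ij}(t,t)$ and $Y_{ie}(t)=X_{ie}(t,t-\tau_e)$. For $t\ge0$, $D_{ij}$ solves the \emph{pair subsystem}
\begin{equation}\label{pair}
\dot D_{ij}=A_iD_{ij}+D_{ij}A_j^T-\sum_{e\to i}B_eY_{je}^T+\sum_{e\to j}Y_{ie}B_e^T .
\end{equation}
For fixed $s$, the function $Z(\theta)=X_{ie}(s+\theta,s)$ solves the \emph{window subsystem}
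\begin{equation}\label{window}
\frac{dZ}{d\theta}=A_iZ+\sum_{g\to i}B_gU_g,\qquad 0\le\theta\le\tau_e,\quad s+\theta\ge0,
\end{equation}
with blocks evaluated at time $s+\theta$ and inputs $U_g=X_{ge}(s+\theta-\tau_g,s)$. Moreover, $Z(0)=D_{ij}(s)C_e^T$ for $j\to e$, $Z(\tau_e)=Y_{ie}(s+\tau_e)$, and $C_gZ(\theta)=X_{ge}(s+\theta,s)$ for $i\to g$.
\end{prop}

\begin{proof}
By~\eqref{var}, for every module or link $b$,
\[
\partial_tX_{ib}(t,s)=A_i(t)X_{ib}(t,s)+\sum_{g\to i}B_g(t)X_{gb}(t-\tau_g,s).
\]
Taking $b=e$ gives~\eqref{window}. Taking $b=j$ and $s=t$, and using~\eqref{skew}, gives the first and third terms of~\eqref{pair}. The derivative in the second argument gives the other two. The remaining identities follow from the definitions.
\end{proof}

The state matrices of the pair subsystems are $A_i^{[2]}$ and $A_i\oplus A_j$, as in~\cite{AMIT}. A window subsystem is a copy of the linearisation of one module, run for the time that a signal spends in one link.

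\section{Small-gain theorems for delayed interconnections}\label{sec:sg}

The signals exchanged by these subsystems are measured with the following weights.

\begin{defn}\label{def:weights}
A \emph{family of weights} consists of:
\begin{itemize}
\item positive definite quadratic forms $Q_{ie}(\theta,\cdot)$ on $\R^{n_i\times m_e}$, of class $\mathcal C^1$ in $\theta\in[0,\tau_e]$;
\item positive semidefinite quadratic forms $R_{ge}(r,\cdot)$ on $\R^{m_g\times m_e}$, bounded and piecewise continuous in $r\in[-\tau_g,\tau_e]$, with $R_{ge}(r,U)=R_{eg}(-r,U^T)$ for $r\neq0$.
\end{itemize}
\end{defn}

The inequalities below are pointwise. They must hold at all times along all admissible solutions, and for all values of the state and inputs of the subsystem concerned.

\begin{defn}\label{def:window}
A number $\kappa\ge0$ is a \emph{window gain} if, for all $i,e$ and $0<\theta<\tau_e$, the derivative along~\eqref{window} satisfies
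\begin{equation}\label{wgain}
\frac{d}{d\theta}Q_{ie}(\theta,Z)+\sum_{i\to g}R_{ge}(\theta,C_gZ)\le\kappa^2\sum_{g\to i}R_{ge}(\theta-\tau_g,U_g).
\end{equation}
\end{defn}

A \emph{storage function} is a quadratic form $V(x,D)$ in $D$, of class $\mathcal C^1$ in $x$, which is bounded and uniformly positive definite for $x\in\mathcal X$. Put
\[
S^{\out}_{ij}(D)=\sum_{j\to e}Q_{ie}(0,DC_e^T),\qquad S^{\inn}_{ij}=\sum_{e\to j}Q_{ie}(\tau_e,Y_{ie}).
\]

\begin{defn}\label{def:pair}
A number $\gamma\ge0$ is a \emph{pair gain} if there are $\varepsilon>0$ and storage functions $V_{ij}$ whose derivatives along~\eqref{net} and~\eqref{pair} satisfy, for all $i,j$,
\begin{equation}\label{pgain}
\dot V_{ij}+\varepsilon|D_{ij}|^2+S^{\out}_{ij}(D_{ij})+S^{\out}_{ji}(D_{ij}^T)\le\gamma^2\big(S^{\inn}_{ij}+S^{\inn}_{ji}\big).
\end{equation}
Here $D_{ii}$ ranges over skew-symmetric matrices. If $i\to e$ and $\tau_e=0$, the input $Y_{ie}$ ranges only over the matrices $DC_e^T$ with $D$ skew-symmetric.
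\end{defn}

The conditions for $(i,j)$ and $(j,i)$ coincide. Our main result is the following.

\begin{thm}\label{main}
Consider network~\eqref{net}, with constant delays and bounded Jacobian blocks. Suppose that, for one family of weights, it has a pair gain $\gamma$ and a window gain $\kappa$ with
\begin{equation}\label{sg}
\max\{\gamma,\kappa\}<1 .
\end{equation}
Then it is $2$-contracting on $\mathcal X$.
\end{thm}
\noindent\emph{Proof.} Given in the Appendix.

\begin{rem}
For fixed $\gamma,\kappa$, conditions~\eqref{wgain} and~\eqref{pgain} are linear matrix inequalities in $(V,Q,R)$, so the search for weights is convex. A window gain does not require the module to be stable. Suppose, for instance, that $A_i+A_i^T\le2\ell_iI$, $\|B_g\|\le b_g$ and $\|C_g\|\le1$. Take $Q_{ie}=q(\theta)|Z|^2$ and $R_{ge}=r_{ge}|U|^2$ with $r_{ge}=r_{eg}>0$. By Young's inequality, \eqref{wgain} then follows from
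\[
q'+2\ell_iq+\sum_{i\to g}r_{ge}+\frac{q^2}{\kappa^2}\sum_{g\to i}\frac{b_g^2}{r_{ge}}\le0 .
\]
\end{rem}

For two modules the relative scaling of the weights can be eliminated. Consider
\begin{equation}\label{net2}
\dot x_1(t)=f_1\big(x_1(t),x_2(t-\tau)\big),\qquad \dot x_2(t)=f_2\big(x_2(t),x_1(t-\tau)\big).
\end{equation}
Give each link the index of the module it leaves, and put $\bi=3-i$. The window subsystem $(i,j)$ is $dZ/d\theta=A_iZ+B_{\bi}U$. Choose forms $\hat Q_{ij}(\theta,\cdot)$ as in Definition~\ref{def:weights}, with $\hat Q_{12}(0,D)=\hat Q_{21}(0,D^T)$, and constant positive semidefinite forms $\hat R_{ij}$. Suppose that, for $i,j\in\{1,2\}$ and some storage functions $\hat V_1,\hat V_2,\hat V_{12}$,
\begin{align}
\tfrac{d}{dt}\hat V_i+\hat Q_{ii}(0,D_{ii})&\le\gamma_i^2\,\hat Q_{i\bi}(\tau,Y_{i\bi}),\label{g1}\\
\tfrac{d}{dt}\hat V_{12}+\hat Q_{12}(0,D_{12})&\le\eta_1^2\,\hat Q_{11}(\tau,Y_{11})+\eta_2^2\,\hat Q_{22}(\tau,Y_{22}),\label{g2}\\
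\tfrac{d}{d\theta}\hat Q_{ij}(\theta,Z)+\hat R_{ij}(Z)&\le\kappa_i^2\,\hat R_{j\bi}(U^T),\qquad 0<\theta<\tau,\label{g3}
\end{align}
with the conventions of Definition~\ref{def:pair}.

\begin{thm}\label{two}
Let~\eqref{net2} have bounded Jacobian blocks and nonnegative gains as in~\eqref{g1}--\eqref{g3}. Put $\Gamma_i=\max\{\gamma_i,\kappa_i\}$. Then~\eqref{net2} is $2$-contracting on $\mathcal X$ if
\begin{equation}\label{sg2}
\Gamma_1^2\max\Big\{\eta_1^2,\frac{\kappa_2^2}{1+\Gamma_1^2\kappa_2^2}\Big\}
+\Gamma_2^2\max\Big\{\eta_2^2,\frac{\kappa_1^2}{1+\Gamma_2^2\kappa_1^2}\Big\}<1 .
\end{equation}
\end{thm}
\noindent\emph{Proof.} Given in the Appendix.

\begin{rem}
For $\tau=0$ condition~\eqref{g3} is void, so we may take $\kappa_i=0$, and~\eqref{sg2} becomes~\eqref{old}. With $\hat Q_{ii}=\frac12|\cdot|^2$ and $\hat Q_{i\bi}=|\cdot|^2$, inequalities~\eqref{g1} and~\eqref{g2} are the gain LMIs of~\cite{AMIT}. The functional in our proof then reduces to a block-diagonal contraction metric. This recovers Theorems~1 and~3 of~\cite{AMIT}, and the choice $\eta_1=\eta_2$ recovers Theorems~2 and~4.
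\end{rem}

\begin{rem}
Theorem~\ref{main} also covers delay-free tests of the type studied in~\cite{large}. Suppose that $C_e=I$, that there are no parallel links or self-loops, and that the matrix $G$ of squared partitioned LMI gains between the pair subsystems has spectral radius below one. Choose $c>0$ with $c^TG<c^T$. Multiply the inequality of each pair $\pi$ by $c_\pi$, and give the signal from $\pi'$ to $\pi$ a weight slightly larger than $c_\pi G_{\pi\pi'}$. This yields a pair gain below one.
\end{rem}

\section{Necessity for cyclic interconnections}\label{sec:exact}

We now describe a class on which~\eqref{sg} loses nothing. For $i=1,\dots,N$, fix numbers $b_i>0$ and $T_i\ge0$, and a tridiagonal matrix $\bar A_i$ with positive subdiagonal and nonnegative superdiagonal. Module indices are taken modulo $N$.

\begin{defn}
The class $\mathcal N$ consists of the networks~\eqref{net}, each with its set $\mathcal X$, that have the following properties.
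\begin{enumerate}
\item Every link leaving module $i$ carries the last coordinate of $x_i$, enters only the first equation of module $i+1$, and has delay at most $T_i$.
\item The links leaving module $i$ satisfy $|B_e|\le\mu_eb_i$, for constants $\mu_e>0$ with $\sum_{i\to e}\mu_e=1$.
\item $(A_i)_{aa}\le(\bar A_i)_{aa}$, and $|(A_i)_{aa'}|\le(\bar A_i)_{aa'}$ for $a\ne a'$.
\end{enumerate}
\end{defn}

The number of parallel links is arbitrary, and the couplings have no prescribed sign. Signals can overtake each other on parallel links, so these networks are in general not monotone cyclic feedback systems in the sense of~\cite{MPS}.

The eigenvalues of the matrices $\bar A_i$ are real. List all of them as $\lambda_1\ge\dots\ge\lambda_n$, with $\lambda_2=-\infty$ if $n=1$. Let $\beta$ be the product of all the $b_i$ and all the subdiagonal entries of the $\bar A_i$, and put
\[
T=\sum_iT_i,\qquad h(z)=e^{zT}\prod_{l=1}^n(z-\lambda_l).
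\]

\begin{thm}\label{exact}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] Any two roots $z_1,z_2$ of $h(z)+\beta=0$, counted with multiplicity, satisfy $\operatorname{Re}(z_1+z_2)<0$.
\item[(ii)] Every network in $\mathcal N$ satisfies the small-gain condition~\eqref{sg}, with diagonal forms $V_{ij},Q_{ie}$ independent of $x$ and with $R_{ge}$ independent of $r$.
\item[(iii)] Every network in $\mathcal N$ is $2$-contracting.
\end{enumerate}
If $h+\beta$ has two distinct roots in $(\lambda_2,\lambda_1)$, these statements hold exactly when the sum of those two roots is negative.
\end{thm}
\noindent\emph{Proof.} Given in the Appendix.

\begin{rem}\label{rem:nyquist}
If $\lambda_1\le0$, then $h+\beta$ has no nonnegative real root, and (i) says that all roots lie in the open left half-plane. For $\lambda_1<0$ the Nyquist criterion turns this into
\[
\beta<\prod_l\sqrt{\lambda_l^2+\omega^2},\qquad\text{where}\quad \omega T+\sum_l\arctan\frac{\omega}{|\lambda_l|}=\pi,
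\]
with no restriction on $\beta$ if no such $\omega$ exists. For $T=0$ and equal eigenvalues this is the classical secant condition, see~\cite{AS}.
\end{rem}

\section{Examples of application}\label{sec:ex}

In all examples $\mathcal X=\R^n$ and the equations are globally Lipschitz. By Remark~\ref{rem:bendixson}, $2$-contraction therefore excludes periodic oscillations.

\subsection{A bistable system under delayed feedback}

Add delays to the first example of~\cite{AMIT}, with $k>0$:
\begin{equation}\label{ex1}
\begin{aligned}
\dot x_1&=x_2, &\dot x_2&=-x_1+\arctan(2x_1)-2x_2+x_3(t-T_2),\\
\dot x_3&=-x_3+x_4,\qquad &\dot x_4&=-x_4-kx_1(t-T_1).
\end{aligned}
\end{equation}
Take $(x_1+x_2,x_1)$ and $(x_4,x_3)$ as module states. The system then belongs to $\mathcal N$, with
\[
\bar A_1=\begin{bmatrix}-1&2\\1&-1\end{bmatrix},\quad
\bar A_2=\begin{bmatrix}-1&0\\1&-1\end{bmatrix},\quad \beta=k,\quad
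h(z)=-e^{zT}(1+z)^2(1-2z-z^2).
\]
Here $\lambda_1=\sqrt2-1>0$ and $\lambda_2=-1$. For $0<r<\lambda_1$ we have $|h(r)|<|h(-r)|$ exactly when $T<\mathcal T(r)$, where
\[
\mathcal T(r)=\frac1{2r}\ln\frac{(1-r)^2(1+2r-r^2)}{(1+r)^2(1-2r-r^2)}
=\sum_{m\ge1}\frac{(\sqrt2+1)^{2m+1}-(\sqrt2-1)^{2m+1}-2}{2m+1}\,r^{2m}.
\]
This function increases from $0$ to $\infty$ on $[0,\lambda_1)$. Let $\sigma$ solve $\mathcal T(\sigma)=T$, and put
\[
k^*(T)=|h(\pm\sigma)|=(1-\sigma^2)\sqrt{1-6\sigma^2+\sigma^4}.
\]

If $k<k^*(T)$, then $h+k$ has a root $z_1\in(\sigma,\lambda_1)$. Since $|h(-z_1)|>k$, it has another root in $(-1,-z_1)$. By Theorem~\ref{exact}, the small-gain condition holds.

If $k\ge k^*(T)$, the class contains a linear loop with characteristic roots $\pm\sigma$, a double root when $T=0$. Hence (iii) fails, and so does (i). The linearisation of~\eqref{ex1} at the origin has characteristic equation $h+k=0$, so~\eqref{ex1} is not $2$-contracting.

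Thus~\eqref{ex1} is $2$-contracting on $\R^4$ if and only if $k<k^*(T_1+T_2)$, and Theorem~\ref{main} certifies this whole region. Some rounded values are
\[
\begin{array}{c|cccc}
T&0&0.191&0.839&2.524\\ \hline
k^*(T)&1&0.838&0.523&0.215
\end{array}
\]
The best modular bound reported in~\cite{AMIT} is $0.755$, for $T=0$.

\subsection{Thomas' system of any dimension}

Consider $\dot x_i=-bx_i+\sin x_{i+1}(t-\tau_i)$, with indices modulo $n\ge3$, total delay $T$ and $0<b<1$. After the numbering is reversed, the system belongs to $\mathcal N$ with $\lambda_l=-b$ and $\beta=1$. By Remark~\ref{rem:nyquist}, the small-gain condition holds if
\begin{equation}\label{thomas}
n\arccos b+T\sqrt{1-b^2}<\pi .
\end{equation}
No criterion that uses only the slope bound $|\cos x_i|\le1$ can do better.

For $T=0$, condition~\eqref{thomas} reads $b>\cos(\pi/n)$, and it is reached by any partition into modules of consecutive states. This gives $b>1/2$ for $n=3$ and $b>1/\sqrt2$ for $n=4$, against the modular bounds $0.575$ and $0.841$ in~\cite{AMIT}. The smaller values reported there for the unsplit LMI cannot hold for all slopes in $[-1,1]$. Indeed, a vertex whose slopes have product $-1$ has eigenvalues $-b+e^{\pm\mathrm i\pi/n}$.

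\subsection{A scalar equation with many delays}

Let
\[
\dot x(t)=f\big(x(t),x(t-\tau_1),\dots,x(t-\tau_m)\big),
\]
where $f$ is $\mathcal C^1$ with bounded derivatives and is nonincreasing in its first argument. Let $L_e>0$ bound the absolute value of its derivative with respect to the $e$-th delayed argument. We apply Theorem~\ref{exact} with $N=n=1$ and $\bar A_1=0$. All roots of $z+\beta e^{-zT}$ lie in the open left half-plane exactly when $\beta T<\pi/2$~\cite{HVL}. Hence the equation is $2$-contracting whenever
\[
\max_e\tau_e\cdot\sum_eL_e<\frac\pi2 .
\]
No monotonicity in the delayed arguments is needed. The constant cannot be raised, because $\dot x(t)=-\frac\pi2x(t-1)$ has nonconstant periodic solutions.

\section{Conclusions}\label{sec:concl}

The second compound equation of a network with constant delays splits into pair subsystems and window subsystems, all finite-dimensional. Small gains for these subsystems imply $2$-contraction, and the resulting test contains that of~\cite{AMIT}. On cycles of tridiagonal modules with parallel links, it reaches exactly the slope and delay bounds under which $2$-contraction is guaranteed. We make no claim of necessity for other topologies. Time-varying delays and compounds of higher order are left for future work.

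\section*{Appendix}

\subsection*{Proof of Theorem~\ref{main}}

Choose $\delta>0$ with $e^{-\delta\tau}\ge\max\{\gamma^2,\kappa^2\}$. Fix an admissible solution and two variations. Define $W=V+E+F$, where
\begin{align*}
V(t)&=\frac12\sum_{i,j}V_{ij}\big(x(t),D_{ij}(t)\big),\\
E(t)&=\sum_{i,e}\int_{t-\tau_e}^te^{\delta(s-t)}Q_{ie}\big(t-s,X_{ie}(t,s)\big)\,ds,\\
F(t)&=\frac12\sum_{g,e}\int_{t-\tau_g}^t\int_{t-\tau_e}^te^{\delta(u+s-2t)}R_{ge}\big(u-s,X_{ge}(u,s)\big)\,ds\,du .
\end{align*}
These functions are locally Lipschitz for $t\ge0$. Introduce the nonnegative quantities
\begin{align*}
S^{\out}&=\sum_{i,e}Q_{ie}\big(0,X_{ie}(t,t)\big),&
K^{\out}&=\sum_{g,e}\int_{t-\tau_e}^te^{\delta(s-t)}R_{ge}\big(t-s,X_{ge}(t,s)\big)\,ds,\\
S^{\inn}&=\sum_{i,e}Q_{ie}\big(\tau_e,Y_{ie}(t)\big),&
K^{\inn}&=\sum_{g,e}\int_{t-\tau_e}^te^{\delta(s-t)}R_{ge}\big(t-\tau_g-s,X_{ge}(t-\tau_g,s)\big)\,ds .
\end{align*}

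Summing~\eqref{pgain} over $i,j$ gives
\[
\dot V\le-\frac\varepsilon2\sum_{i,j}|D_{ij}|^2-S^{\out}+\gamma^2S^{\inn}.
\]
Next differentiate $E$, and apply Proposition~\ref{prop:split} and~\eqref{wgain} with $\theta=t-s$. Each link $g$ leaves exactly one module and enters exactly one, so
\[
\dot E\le-\delta E+S^{\out}-e^{-\delta\tau}S^{\inn}-K^{\out}+\kappa^2K^{\inn}.
\]
In the derivative of $F$, the boundary terms in $s$ for the indices $(g,e)$ equal the boundary terms in $u$ for $(e,g)$. This follows from~\eqref{skew} and the symmetry of $R$. Hence, almost everywhere,
\[
\dot F\le-2\delta F+K^{\out}-e^{-\delta\tau}K^{\inn}.
\]
Adding the three inequalities yields
\[
\dot W\le-\frac\varepsilon2\sum_{i,j}|D_{ij}|^2-\delta E-2\delta F\le-2\alpha W
\]
for some $\alpha>0$. Therefore $W(t)\le Ce^{-2\alpha t}\|\xi\|_0^2\|\zeta\|_0^2$. Here and below, the constants do not depend on the solution or on the variations.

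It remains to bound $X$ pointwise. Fix $s\ge0$. Each column of $t\mapsto X(t,s)$ is a linear combination of $\xi$ and $\zeta$, so it solves~\eqref{var}. Its value at $t=s$ is bounded by $CV(s)^{1/2}$. Its delayed inputs that date from before time $s$ are columns of $X_{ej}(u,s)=-X_{je}(s,u)^T$, with $s-\tau_e\le u\le s$. Their $\mathcal L_2$ norms are bounded by $CE(s)^{1/2}$. The Cauchy--Schwarz and Gronwall inequalities give
\[
|X(t,s)|\le CW(s)^{1/2},\qquad s\le t\le s+\tau .
\]
This is the estimate of Definition~\ref{def:2c} for $s\ge0$. If $s<0$, then $t\le\tau$, and the estimate follows from Gronwall's inequality for $\xi$ and $\zeta$. \qed

\subsection*{Proof of Theorem~\ref{two}}

By~\eqref{sg2} we can choose $c_{12}+c_{21}=1$ with each $c_{i\bi}$ larger than the $i$-th summand. Equivalently,
\[
c_{i\bi}>\Gamma_i^2\max\{\eta_i^2,\;\kappa_{\bi}^2c_{\bi i}\}.
\]
Choose $c_{ii}$ slightly larger than this maximum. Then
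\begin{equation}\label{mult}
\gamma_i^2c_{ii}<c_{i\bi},\qquad \eta_i^2<c_{ii},\qquad \kappa_i^2c_{ij}<c_{j\bi}\qquad(i,j\in\{1,2\}).
\end{equation}
Set $Q_{ij}=c_{ij}\hat Q_{ij}$. Set $R_{ij}(r,U)=c_{ij}\hat R_{ij}(U)$ for $r\ge0$ and $R_{ij}(r,U)=c_{ji}\hat R_{ji}(U^T)$ for $r<0$.

In the window subsystem $(i,j)$ the input is weighted by $R_{\bi j}(\theta-\tau,U)=c_{j\bi}\hat R_{j\bi}(U^T)$. Multiplying~\eqref{g3} by $c_{ij}$ and using~\eqref{mult} gives a window gain below one.

For the pair $(i,i)$ we have $S^{\out}_{ii}=c_{ii}\hat Q_{ii}(0,D_{ii})$ and $S^{\inn}_{ii}=c_{i\bi}\hat Q_{i\bi}(\tau,Y_{i\bi})$. For the pair $(1,2)$ the output terms add up to $\hat Q_{12}(0,D_{12})$, and the input terms to $\sum_ic_{ii}\hat Q_{ii}(\tau,Y_{ii})$. Take $V_{ii}=2(1+\epsilon)c_{ii}\hat V_i$ and $V_{12}=(1+\epsilon)\hat V_{12}$. For small $\epsilon>0$, inequalities~\eqref{g1}, \eqref{g2} and~\eqref{mult} give a pair gain below one. Theorem~\ref{main} applies. \qed

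\subsection*{Proof of Theorem~\ref{exact}}

The implication (ii)$\Rightarrow$(iii) is Theorem~\ref{main}.

For (iii)$\Rightarrow$(i), put $\tilde b_i=b_i$ for $i<N$ and $\tilde b_N=-b_N$. Consider the linear member of $\mathcal N$ with matrices $\bar A_i$ and with one link leaving each module, of delay $T_i$ and slope $\tilde b_i$. Its characteristic equation is $h+\beta=0$. The multiplicity of a root is the dimension of the corresponding generalised eigenspace~\cite[Ch.~7]{HVL}. Two roots $z_1,z_2$ therefore give a plane of complex solutions on which the time shift by $r$ acts with determinant $e^{(z_1+z_2)r}$. For a basis $\xi,\zeta$ of this plane,
\[
X(t+r,s+r)=e^{(z_1+z_2)r}X(t,s).
\]
The initial histories are independent, so $X$ does not vanish identically on $[-\tau,0]^2$. By bilinearity the estimate of Definition~\ref{def:2c} extends to complex solutions. It forces $\operatorname{Re}(z_1+z_2)<0$.

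We prove (i)$\Rightarrow$(ii) in five steps. We use the fact that the principal minors of $zI-\bar A_i$ do not change when opposite off-diagonal entries of $\bar A_i$ are replaced by their geometric mean. Thus eigenvalue interlacing and the spectral formula for diagonal entries of the resolvent hold as for symmetric matrices.

\medskip\noindent\emph{Step 1: a critical loop.}
Increase every $b_i$ and $T_i$ slightly, keeping the same notation, so that $T>0$. The roots in any right half-plane stay in a bounded set, so (i) persists by Rouch\'e's theorem. On $(\lambda_2,\lambda_1)$ the function $h$ is negative and tends to zero at both ends. Let $h^*$ be the supremum of $|h|$ there, with $h^*=0$ if the interval is empty. We may arrange that $\beta\ne h^*$.

If $\beta<h^*$, then $h+\beta$ has two distinct roots $z_1,z_2\in(\lambda_2,\lambda_1)$.

If $\beta>h^*$, we find a conjugate pair $z_{1,2}=y\pm\mathrm i\omega$ of roots with $\omega>0$ and
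\begin{equation}\label{phase}
\omega T+\sum_l\arg(y+\mathrm i\omega-\lambda_l)=\pi,
\end{equation}
the arguments being taken in $(0,\pi)$. For each $\omega\in(0,\pi/T)$ the left side decreases in $y$ from $\omega T+n\pi$ to $\omega T$. So~\eqref{phase} defines a continuous curve $y(\omega)+\mathrm i\omega$, on which $h$ is real and negative. As $\omega\to\pi/T$ we have $y\to\infty$ and $|h|\to\infty$. As $\omega\to0$, all limit points of $y$ lie in $[\lambda_2,\lambda_1]$, so $\limsup|h|\le h^*$. Hence $h=-\beta$ somewhere on the curve.

In both cases $z_1+z_2=-2\nu<0$. This is the only use of (i). Two distinct real roots in $(\lambda_2,\lambda_1)$ are simple, because $\ln|h|$ is strictly concave there, so they persist under the initial perturbation. The argument below therefore also proves the last sentence of the theorem.

Now replace $\bar A_i$ by $\bar A_i+\nu I$ and $b_i$ by $b_ie^{\nu T_i}$. This shifts the roots and the $\lambda_l$ by $\nu$. The two roots become $\pm\sigma$, in one of two situations:
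\begin{itemize}
\item $\sigma=\mathrm i\omega$, and~\eqref{phase} holds with $y=0$;
\item $\lambda_2<-\sigma<\sigma<\lambda_1$.
\end{itemize}
In both, $\lambda_l^2-\sigma^2>0$ for $l=1,\dots,n$. In terms of the new data there are $\kappa<1$ and $\delta>0$ such that every network of the original class satisfies
\begin{equation}\label{slack}
(A_i)_{aa}\le(\bar A_i)_{aa}-\nu,\qquad |B_e|\le\kappa\mu_eb_i,\qquad \delta+\tau_e<T_i\qquad(i\to e).
\end{equation}

\medskip\noindent\emph{Step 2: its modes.}
The \emph{sites} of the critical loop are the $n$ state coordinates and the link points $(i,\theta)$, $0\le\theta\le T_i$. Order them along the loop: module $1$, link $1$, module $2$, and so on up to link $N$. A site is \emph{regular} if it is not an endpoint of a link. When module $i$ is fixed, write $\inn=(i-1,T_{i-1})$ and $\out=(i,0)$, and let $\mathbf e_a$ be the coordinate vectors of $\R^{n_i}$.

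Let $z=\pm\sigma$ and $G(z)=(zI-\bar A_i)^{-1}$. The entry $G_{n_i1}$ is the product of the subdiagonal entries of $\bar A_i$ divided by $\det(zI-\bar A_i)$. Since $h(z)=-\beta$, there is a function $v$ on the sites, with restriction $v^i$ to module $i$, such that
\begin{equation}\label{right}
(zI-\bar A_i)v^i=\tilde b_{i-1}v(\inn)\,\mathbf e_1,\qquad v(i,\theta)=e^{-z\theta}v^i_{n_i},\qquad v(N,T_N)=1 .
\end{equation}
It does not vanish on links. Define $w=1/v$ on links, and define $w$ on modules by the first equation in
\begin{equation}\label{left}
(zI-\bar A_i^T)w^i=w(\out)\,\mathbf e_{n_i},\qquad w(\inn)=\tilde b_{i-1}w^i_1 .
\end{equation}
The second equation follows by computing $(w^i)^T(zI-\bar A_i)v^i$ in two ways. The cofactor formula for a tridiagonal inverse gives, for each coordinate $a$ of module $i$,
\begin{equation}\label{green}
v(a)w(a)=\frac{G_{n_ia}G_{a1}}{G_{n_i1}}=G_{aa}(z)=\sum_l\frac{\pi_{al}}{z-\lambda_l},\qquad \pi_{al}\ge0,\quad\sum_l\pi_{al}=1 .
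\end{equation}

Write $v_\pm,w_\pm$ for the functions belonging to $z=\pm\sigma$, and define the real quantities
\begin{align*}
\chi(p,q)&=\frac{v_+(p)v_-(q)-v_-(p)v_+(q)}{2\sigma},&
\chi'(p,q)&=\frac{v_+(p)v_-(q)+v_-(p)v_+(q)}{2},\\
\psi(p,q)&=\frac{w_-(p)w_+(q)-w_+(p)w_-(q)}{2\sigma},&
\psi'(p,q)&=\frac{w_-(p)w_+(q)+w_+(p)w_-(q)}{2}.
\end{align*}
When $q=(j,\theta)$, the functions $\chi',\psi'$ are the $\theta$-derivatives of $\chi,\psi$. Where $\chi\neq0$, put
\[
\Pi=\frac\psi\chi,\qquad \Lambda=\frac{\psi'\chi-\psi\chi'}{\chi^2}.
\]
Then $\Pi$ is symmetric in $(p,q)$ and $\Lambda$ is antisymmetric.

The product $v_+v_-$ has a constant value $\rho_i$ on link $i$, and $\rho_i>0$ because $\lambda_l^2-\sigma^2>0$. For $p$ on link $i$ and $q$ on link $j$, substituting $w=1/v$ gives
\begin{equation}\label{const}
\Pi(p,q)=\frac1{\rho_i\rho_j}.
\end{equation}
For a state coordinate $a$ and $q=(j,\theta)$, expanding $\Lambda$ and using~\eqref{green} gives
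\begin{equation}\label{mono}
\partial_\theta\Pi(a,q)=\Lambda(a,q)=\frac{G_{aa}(\sigma)-G_{aa}(-\sigma)}{2\sigma\chi(a,q)^2}
=-\frac1{\chi(a,q)^2}\sum_l\frac{\pi_{al}}{\lambda_l^2-\sigma^2}<0 .
\end{equation}
Properties~\eqref{const} and~\eqref{mono} will allow the same weights to serve parallel links of different lengths.

\medskip\noindent\emph{Step 3: positivity.}
We claim that $\psi(p,q)>0$ for regular sites $p<q$. We also claim that $\chi(p,q)>0$ for all sites $p<q$, except when $p$ is the last coordinate of a module $i$ and $q=(i,0)$.

Read~\eqref{right} backwards from $(N,T_N)$, with $z$ free and with $b_N$ in place of $\tilde b_N$. This produces a chain of functions $H(z)$ that starts with $1$ and ends with $h(z)/\beta$. Crossing a length $\theta$ of a link multiplies $H$ by $e^{z\theta}$. Crossing module $i$ takes $n_i$ steps of the form
\[
\ell_kH_{k+1}=(z-d_k)H_k-c_kH_{k-1},\qquad \ell_k>0,\quad c_k\ge0,
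\]
with $c_k=0$ at the first step. At $z=\pm\sigma$ the last member equals $-1$, and the earlier members are the values of $v_\pm$. Reading~\eqref{left} forwards from the first coordinate gives a chain of the same kind for $-b_Nw$, up to positive constant factors. Both claims follow once we show that
\begin{equation}\label{turn}
\frac{\tilde H(\sigma)H(-\sigma)-\tilde H(-\sigma)H(\sigma)}{2\sigma}>0
\end{equation}
whenever $H$ strictly precedes $\tilde H$ in such a chain and they are not its two ends.

Let $\sigma=\mathrm i\omega$. By induction, $H_{k+1}/H_k$ has positive imaginary part on the upper half-plane. So $\arg H(\mathrm i\omega)$ increases at every step by an angle in $(0,\pi)$, and it increases by $\omega\theta$ along links. The increments in one module add up to the sum of $\arg(z-\lambda_l)$ over its eigenvalues. Indeed, both sums are continuous arguments of its characteristic polynomial on the upper half-plane, and both tend to zero as $\operatorname{Re}z\to\infty$. By~\eqref{phase} the total increase is $\pi$, which proves~\eqref{turn}.

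Let $\sigma>0$. By interlacing, each $H$ has at most one zero in $(\lambda_2,\infty)$, counted with multiplicity, and its largest zero is nondecreasing along the chain. The point $(H(\sigma),H(-\sigma))$ thus avoids the origin. It lies first in the open first quadrant, then possibly in the closed fourth quadrant, and finally in the open third quadrant. No $\lambda_l$ lies in $[-\sigma,\sigma]$, so the visits to the fourth quadrant occur strictly inside one module. Put
\[
\Delta_k=H_{k+1}(\sigma)H_k(-\sigma)-H_{k+1}(-\sigma)H_k(\sigma),\qquad\text{so that}\qquad
\ell_k\Delta_k=2\sigma H_k(\sigma)H_k(-\sigma)+c_k\Delta_{k-1}.
\]
Forward induction gives $\Delta_k>0$ for steps starting in the first quadrant. The step from the fourth quadrant to the third has $\Delta_k>0$ by inspection of signs. For steps starting in the fourth quadrant we have $c_k\Delta_{k-1}\ge\ell_k\Delta_k$, so backward induction gives $\Delta_k>0$ for all of them. Forward induction then covers the third quadrant. Along links the ratio $H(-\sigma)/H(\sigma)$ is positive and decreasing. Consequently the polar angle of the point decreases strictly from $\pi/4$ to $-3\pi/4$, which again proves~\eqref{turn}.

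\medskip\noindent\emph{Step 4: a dissipation inequality.}
Fix module $i$ and a regular site $q$. Let $u\in\R$ and $\phi\in\R^{n_i}$, with $\phi_q=0$ if $q$ belongs to module $i$. With sums over the coordinates $a\ne q$ of this module, we claim that
\begin{equation}\label{key}
2\sum_a\Pi(a,q)\,\phi_a\big(A_i\phi+b_{i-1}u\,\mathbf e_1\big)_a
\le-\sum_a(\Lambda+2\nu\Pi)(a,q)\,\phi_a^2-\Pi(\out,q)\,\phi_{n_i}^2+\Pi(\inn,q)\,u^2 .
\end{equation}
The term with $\out$ is omitted if $q$ is the last coordinate of the module.

Write $\chi_p=\chi(p,q)$, and similarly for $\psi,\chi',\psi'$. Put $r_a=\phi_a/\chi_a$. Adjacent coordinates $a,a'\neq q$ lie on the same side of $q$, so $\psi_a\chi_{a'}>0$ by Step~3. Hence
\[
2\Pi(a,q)\phi_a(A_i)_{aa'}\phi_{a'}=2(A_i)_{aa'}\psi_a\chi_{a'}r_ar_{a'}\le(\bar A_i)_{aa'}\psi_a\chi_{a'}(r_a^2+r_{a'}^2).
\]
For $a=a'$ the same bound holds with the extra term $-2\nu\Pi(a,q)\phi_a^2$, by~\eqref{slack}.

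Suppose that $q$ is not the first coordinate of the module. Then $\tilde b_{i-1}\psi_1\chi_{\inn}>0$. Indeed, for $i>1$ the site $\inn$ and the first coordinate lie on the same side of $q$, while for $i=1$ they lie on opposite sides and $\tilde b_N<0$. Since $\psi_{\inn}=\tilde b_{i-1}\psi_1$, Young's inequality bounds the input term by
\[
\tilde b_{i-1}\psi_1\chi_{\inn}r_1^2+\Pi(\inn,q)u^2 .
\]
If $q$ is the first coordinate, there is no input term and $\Pi(\inn,q)=0$.

Finally, \eqref{right} and~\eqref{left} give the following identities between vectors in $\R^{n_i}$:
\[
\bar A_i\chi+\tilde b_{i-1}\chi_{\inn}\mathbf e_1=\chi',\qquad
\bar A_i^T\psi+\psi_{\out}\mathbf e_{n_i}=-\psi' .
\]
Add the bounds above and recall that $\chi_q=\psi_q=0$. Apart from the term in $\nu$, the coefficient of $r_a^2$ is $\psi_a\chi'_a-\chi_a\psi'_a$, with the additional term $-\chi_a\psi_{\out}$ when $a=n_i$. As $\chi_{n_i}=\chi_{\out}$, this is~\eqref{key}.

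\medskip\noindent\emph{Step 5: the weights.}
Take any network of the original class. For $i\to g$ and $j\to e$ define
\[
V_{ij}(D)=\sum_{a\neq a'}\Pi(a,a')D_{aa'}^2,\qquad
Q_{ie}(\theta,Z)=\mu_e\sum_a\Pi\big(a,(j,\delta+\theta)\big)Z_a^2,\qquad
R_{ge}(U)=\frac{\mu_g\mu_e}{\rho_i\rho_j}U^2,
\]
where $a$ runs over the sites of module $i$ and $a'$ over those of module $j$. All the sites involved are regular by~\eqref{slack}, so these forms are positive definite. For scalar inputs $U_g$, \eqref{slack} and convexity give
\begin{equation}\label{jensen}
\sum_{g\to i}B_gU_g=b_{i-1}u\,\mathbf e_1\qquad\text{with}\qquad u^2\le\kappa^2\sum_{g\to i}\mu_gU_g^2 .
\end{equation}

For the window subsystem $(i,e)$, apply~\eqref{key} with $\phi=Z$ and $q=(j,\delta+\theta)$, and multiply by $\mu_e$. The terms in $\Lambda$ cancel the explicit $\theta$-derivative of $Q_{ie}$, by~\eqref{mono}. Together with~\eqref{const}, \eqref{jensen} and $\sum_{i\to g}\mu_g=1$, this gives~\eqref{wgain}.

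For the pair subsystem $(i,j)$, apply~\eqref{key} to each column $a'$ of $D_{ij}$, with module $i$ and $q=a'$. Apply it also to each row $a$, with module $j$ and $q=a$. The left sides add up to $\dot V_{ij}$. The terms in $\Lambda$ cancel by antisymmetry, and those in $\nu$ add up to $-4\nu V_{ij}$. By~\eqref{mono}, the boundary weights that occur for module $i$ satisfy
\[
\Pi(\out,q)\ge\Pi\big((i,\delta),q\big),\qquad
0\le\Pi(\inn,q)\le\Pi\big((i-1,\delta+\tau_e),q\big)\quad(e\to i),
\]
and likewise for module $j$. With~\eqref{jensen} we obtain
\[
\dot V_{ij}+4\nu V_{ij}+S^{\out}_{ij}(D_{ij})+S^{\out}_{ji}(D_{ij}^T)\le\kappa^2\big(S^{\inn}_{ij}+S^{\inn}_{ji}\big).
\]
Thus $\kappa<1$ is both a window gain and a pair gain, and (ii) holds. \qed

\end{document}
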